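# PRODUCTS OF SECTORIAL FORWARD STEPS: THE RATE 1/n IN HILBERT SPACES AND FINITE LENGTH IN FINITE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be obtained by compositions and convex combinations from finitely many projections onto closed convex sets, proximal mappings and averaged gradient steps of convex functions. Suppose that $T$ has a fixed point; the factors need not have a common one. We prove that $\|T^{n+1}x-T^nx\|=o(1/n)$ in every Hilbert space, and that every orbit has finite length in finite dimensions. For cyclic projections onto $m\ge2$ closed convex sets, the worst-case bound has exact order $m/n$. The results extend to forward steps of inverse strongly monotone mappings that satisfy a three-point sector condition, and hence to an unanchored algorithm with fixed parameters for split equality fixed point and common null point problems. For this algorithm, the sector condition is also necessary for a bound $C/n$ that is uniform over all linear couplings and all translates of the mapping.

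**Key Words and Phrases:** Split equality problem, inverse strongly monotone mapping, cyclic projections, asymptotic regularity, finite length.

**2020 Mathematics Subject Classification:** 47J25, 47H05, 47H09, 65J15, 90C25.

## 1. Introduction

Let $H_1,H_2,H_3$ be real Hilbert spaces, and let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded and linear. The split equality fixed point problem of Moudafi [23] asks for fixed points $x$ and $y$ of two given mappings that are linked by $Ax=By$. Eslamian, Azarmi and Zamani Eskandani [17] added null point constraints. Their solution set is

$$\Omega=\Big\{(x,y):\ x\in\bigcap_{i=1}^m\big(Fix(T_i)\cap F_i^{-1}(0)\big),\ \ y\in\bigcap_{i=1}^m\big(Fix(S_i)\cap G_i^{-1}(0)\big),\ \ Ax=By\Big\},\tag{1.1}$$

where $T_i,S_i$ are quasi-nonexpansive and $F_i,G_i$ are inverse strongly monotone. The core of their method is the iteration

$$\begin{cases}
z_n=x_n-\gamma A^*(Ax_n-By_n),\\
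x_{n+1}=(I-\mu_mF_m)\circ\dots\circ(I-\mu_1F_1)\big(\alpha_0z_n+\sum_{i=1}^m\alpha_iT_iz_n\big),\\
w_n=y_n+\gamma B^*(Ax_n-By_n),\\
y_{n+1}=(I-\rho_mG_m)\circ\dots\circ(I-\rho_1G_1)\big(\alpha_0w_n+\sum_{i=1}^m\alpha_iS_iw_n\big).
\end{cases}\tag{1.2}$$

They let the parameters vary, average each iterate with an anchor point, and prove strong convergence. No estimate of the speed is given.

One step of (1.2) is a product of simple averaged mappings. The classical product of this kind is the method of cyclic projections onto closed convex sets,

$$x_{n+1}=P_{C_m}\cdots P_{C_1}x_n.\tag{1.3}$$

We study two questions about such products. How fast does the residual $\|x_{n+1}-x_n\|$ tend to zero? Is the length $\sum_n\|x_{n+1}-x_n\|$ finite?

For an averaged mapping with a fixed point, the residual is $o(n^{-1/2})$, and this exponent is sharp (see [2, 11, 15]). Without error bounds, the exponent $1$ is known in two main situations. The first consists of methods that decrease a single convex function, such as the proximal point and proximal gradient methods [11, 15]. It includes (1.3) for $m=2$. The second is linear. A product of orthogonal projections has its numerical range in a Stolz angle [16], and functional calculus then gives the rate $1/n$ (see [1, 12], and [24, 25] for further estimates). For three or more convex sets, we know of no general bound better than $o(n^{-1/2})$. Anchoring yields $O(1/n)$ for every nonexpansive mapping with a fixed point [21], but it changes the method.

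When the product in (1.3) has no fixed point, the residual still tends to zero by a theorem of Bauschke [5]. Kohlenbach [20] obtained a polynomial rate for that theorem.

In $\mathbb R^d$, bounded gradient curves of convex functions have finite length because they are self-contracted [13, 22]. This holds although the Kurdyka–Łojasiewicz inequality can fail for smooth convex functions [8]. Böhm and Daniilidis [7] proved finite length for the proximal gradient method, for alternating projections onto two sets and for averaged projections; see also [18]. Their argument uses an objective function and does not cover (1.3) for $m\ge3$. In that case there is in general no functional whose minimizers are the limit cycles [3].

We answer both questions without linearity, an objective function or an error bound. Suppose that the product in (1.3) has a fixed point, and let $R$ be the distance from $x_0$ to its fixed point set. We show that

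$$\|x_{n+1}-x_n\|\le\frac{68\,mR}{n+1}\quad\text{in every Hilbert space},\qquad
\sum_{n=0}^\infty\|x_{n+1}-x_n\|\le C(m,d)R\quad\text{in }\mathbb R^d .$$

The first bound is optimal in $m$ and $n$ up to an absolute factor. We also obtain Bauschke's theorem with the rate $n^{-1/2}$, which is optimal in terms of the distances from $x_0$ to the sets.

The main tool is an inequality on triples of points. It plays the role that the numerical range plays in the linear theory, it holds for gradient steps, and it is preserved by composition. It therefore applies to (1.2) when the parameters are fixed and admissible, $T_i,S_i$ are nonexpansive, and $F_i,G_i,I-T_i,I-S_i$ satisfy a sector condition (Theorem 3.3). Theorem 3.4 is a converse. Self-adaptive step-sizes and general quasi-nonexpansive mappings are not covered. Section 4 gives the consequences for gradient steps, projections and an anchored form of (1.2), and Section 5 gives examples showing sharpness.

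## 2. Preliminaries and lemmas

In what follows, $H$ is a real Hilbert space and products of Hilbert spaces carry the Hilbert sum norm. A mapping $F:H\to H$ is

- monotone if $\langle Fx-Fy,x-y\rangle\ge0$ for all $x,y$;
- $\kappa$-inverse strongly monotone ($\kappa$-ism), with $\kappa>0$, if $\langle Fx-Fy,x-y\rangle\ge\kappa\|Fx-Fy\|^2$ for all $x,y$;
- averaged if it equals $(1-\alpha)I+\alpha N$ with $\alpha\in(0,1)$ and $N$ nonexpansive.

For mappings $F,T:H\to H$ and $x,y,z\in H$, put

$$\begin{aligned}
\Gamma_F(x,y,z)&=\langle Fx,y-z\rangle+\langle Fy,z-x\rangle+\langle Fz,x-y\rangle,\\
Q_F(x,y,z)&=\langle Fx-Fy,x-y\rangle+\langle Fy-Fz,y-z\rangle+\langle Fz-Fx,z-x\rangle,\\
D_T(x,y)&=\|x-y\|^2-\|Tx-Ty\|^2 .
\end{aligned}$$

The number $\Gamma_F/2$ is the trapezoidal rule for the circulation of $F$ around the triangle $xyz$. It is linear in $F$ and changes sign when two points are exchanged. Moreover,

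$$\Gamma_F(x,y,z)=\langle Fx-Fz,y-z\rangle-\langle Fy-Fz,x-z\rangle,\tag{2.1}$$

so $\Gamma_F=0$ when $F$ is constant or is linear and self-adjoint.

**Definition 2.1.** A monotone mapping $F$ is *$\tau$-sectorial* if $|\Gamma_F|\le\tau Q_F$ on $H^3$. It is *sectorial* if this holds for some $\tau\ge0$.

The identity

$$\tfrac12(Q_F-\Gamma_F)(x,y,z)=\langle Fx,x-y\rangle+\langle Fy,y-z\rangle+\langle Fz,z-x\rangle$$

shows that $1$-sectorial means $3$-cyclically monotone. In particular, gradients of convex functions are $1$-sectorial. By (2.1), an $\eta$-strongly monotone, $\ell$-Lipschitz mapping is $(\ell/\eta)$-sectorial. Sums of $\tau$-sectorial mappings are $\tau$-sectorial. The definition is a variant of the angle-boundedness studied by Brezis and Browder [10] and by Baillon and Haddad [4].

**Definition 2.2.** For $M\ge1$, the class $\mathcal R(M)$ consists of the mappings $T:H\to H$ such that, for all $x,y,z$,

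$$\|(x-Tx)-(y-Ty)\|^2\le M\,D_T(x,y),\tag{2.2}$$

$$|\Gamma_T(x,y,z)|\le M\big(D_T(x,y)+D_T(y,z)+D_T(z,x)\big).\tag{2.3}$$

Condition (2.2) says that $T$ is averaged with constant $M/(M+1)$. For $u=(x-Tx)-(y-Ty)$ we have $2\langle u,x-y\rangle=D_T(x,y)+\|u\|^2$. Hence (2.2) implies

$$0\le\langle(x-Tx)-(y-Ty),x-y\rangle\le M\,D_T(x,y).\tag{2.4}$$

The identity and the constant mappings belong to $\mathcal R(1)$.

The next two lemmas collect known facts.

**Lemma 2.3.** ([4, 6])

(i) *An $\ell$-Lipschitz gradient of a convex function on $H$ is $(1/\ell)$-ism. If $P$ is the proximal mapping of a proper lower semicontinuous convex function, then $I-P$ is the $1$-Lipschitz gradient of a convex function. In particular, $I-P_C=\nabla\frac12\operatorname{dist}(\cdot,C)^2$.*

(ii) *If finitely many averaged mappings have a common fixed point, then their common fixed points are exactly the fixed points of their composition, and also those of any convex combination with positive weights.*

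(iii) *If an averaged mapping has a fixed point, then its fixed point set is closed and convex, and every orbit converges weakly to a point of this set.*

(iv) *If $N:H\to H$ is continuous and monotone, then $(I+N)^{-1}$ is single-valued and defined on $H$, and $I-(I+N)^{-1}$ is $1$-ism.*

**Lemma 2.4.** ([26]) *Let $T:H\to H$ be nonexpansive with $Fix(T)\neq\emptyset$. Let $\{\beta_n\}\subset(0,1)$ be nonincreasing, with $\beta_n\to0$ and $\sum\beta_n=\infty$. Then the sequence $x_{n+1}=\beta_nu+(1-\beta_n)Tx_n$ converges strongly to $P_{Fix(T)}u$.*

We now show how members of $\mathcal R(M)$ arise.

**Lemma 2.5.** *Let $F$ be $\kappa$-ism and $\tau$-sectorial. Let $\epsilon\in(0,1)$, $0<\mu\le2\kappa(1-\epsilon)$ and $T=I-\mu F$. Then*

$$D_T(x,y)\ge2\mu\epsilon\langle Fx-Fy,x-y\rangle,\tag{2.5}$$

*and $T\in\mathcal R(M)$ with $M=\max\{1,\frac{1-\epsilon}{\epsilon},\frac{\tau}{2\epsilon}\}$. In particular, $\mathcal R(1)$ contains all metric projections and proximal mappings. It also contains $I-\mu\nabla f$ whenever $f$ is convex, $\nabla f$ is $\ell$-Lipschitz and $0<\mu\le1/\ell$.*

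*Proof.* Put $q=\langle Fx-Fy,x-y\rangle$. Then $\mu^2\|Fx-Fy\|^2\le2\mu(1-\epsilon)q$ and $D_T(x,y)=2\mu q-\mu^2\|Fx-Fy\|^2$. These relations give (2.5) and (2.2). Since $|\Gamma_T|=\mu|\Gamma_F|\le\mu\tau Q_F$, inequality (2.5) gives (2.3). For the last assertions, use Lemma 2.3(i) with $\tau=1$ and $\epsilon=1/2$. $\square$

**Lemma 2.6.**

(i) *If $T\in\mathcal R(M)$ and $S\in\mathcal R(M')$, then $ST\in\mathcal R(M+M')$.*

(ii) *The class $\mathcal R(M)$ is convex.*

(iii) *If $T$ and $S$ belong to $\mathcal R(M)$ on $H_1$ and $H_2$, then $(x,y)\mapsto(Tx,Sy)$ belongs to $\mathcal R(M)$ on $H_1\times H_2$.*

*Proof.* (i) We have

$$D_{ST}(x,y)=D_T(x,y)+D_S(Tx,Ty).\tag{2.6}$$

The triangle inequality gives

$$\|(x-STx)-(y-STy)\|\le\sqrt{MD_T(x,y)}+\sqrt{M'D_S(Tx,Ty)},$$

and (2.2) for $ST$ follows from the Cauchy–Schwarz inequality.

On $H\times H$ consider the antisymmetric form $\sigma((a,b),(a',b'))=\langle a,b'\rangle-\langle b,a'\rangle$. It satisfies $|\sigma(X,X')|\le\|X\|\|X'\|$. Put

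$$X_0=(x-z,y-z),\quad X_1=(Tx-Tz,Ty-Tz),\quad X_2=(STx-STz,STy-STz).$$

Let $\Delta$ be the sum of $D_T$ over the three pairs from $x,y,z$. Let $\Delta'$ be the sum of $D_S$ over the three pairs from $Tx,Ty,Tz$. By (2.1),

$$\Gamma_{ST}(x,y,z)=\sigma(X_2,X_0)=\sigma(X_1,X_0)+\sigma(X_2,X_1)-\sigma(X_2-X_1,X_1-X_0).$$

The first two terms on the right are $\Gamma_T(x,y,z)$ and $\Gamma_S(Tx,Ty,Tz)$. By (2.2), $\|X_1-X_0\|^2\le M\Delta$ and $\|X_2-X_1\|^2\le M'\Delta'$. Therefore

$$|\Gamma_{ST}(x,y,z)|\le M\Delta+M'\Delta'+\sqrt{MM'\Delta\Delta'}\le(M+M')(\Delta+\Delta').$$

In view of (2.6), this is (2.3).

(ii) The left sides of (2.2) and (2.3) are convex in $T$, and the right sides are concave in $T$.

(iii) Add the inequalities for the two factors. $\square$

The following lemma is the central estimate. It shows that an orbit whose speed stays comparable for $N$ steps must make progress at a comparable speed over about $N/M$ steps.

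**Lemma 2.7.** *Let $T\in\mathcal R(M)$, $x_{n+1}=Tx_n$ and $s_n=\|x_{n+1}-x_n\|$. For all integers $N,h\ge1$,*

$$s_N^2\le\frac{4Mh}{N}s_0^2+\frac{2}{h^2}\|x_h-x_0\|^2.\tag{2.7}$$

*If $p\in Fix(T)$, then also*

$$s_N^2\le\frac{4Mh}{N}s_0^2+\frac{2M}{hN}\big(\|x_0-p\|^2-\|x_{N+h}-p\|^2\big).\tag{2.8}$$

*Proof.* Since $T$ is nonexpansive, $\{s_n\}$ is nonincreasing. Fix $N$ and put

$$v_n=x_{n+1}-x_n,\qquad c(i,j)=\langle v_i+v_j,x_j-x_i\rangle,\qquad g(h)=\sum_{n=0}^{N-1}c(n,n+h).$$

Then $|c(i,j)|\le2|j-i|s_0^2$. By telescoping,

$$\sum_{n=0}^{N-1}D_T(x_{n+i},x_{n+j})\le\|x_i-x_j\|^2\le(j-i)^2s_0^2.\tag{2.9}$$

As $\Gamma_T=\Gamma_{T-I}$ and $(T-I)x_n=v_n$, we have

$$\Gamma_T(x_i,x_j,x_k)=c(i,j)+c(j,k)-c(i,k).\tag{2.10}$$

*Step 1: a lower bound for $g$.* Let $a,b\ge1$ be integers with $|a-b|\le1$. Then $a^2+b^2+(a+b)^2\le7ab$. Apply (2.10) and (2.3) to the indices $n,n+a,n+a+b$, and sum over $0\le n<N$. By (2.9),

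$$g(a+b)\ge g(a)+\sum_{n=a}^{N+a-1}c(n,n+b)-7Mab\,s_0^2 .$$

The sum on the right differs from $g(b)$ by

$$\sum_{n=N}^{N+a-1}c(n,n+b)-\sum_{n=0}^{a-1}c(n,n+b),$$

whose modulus is at most $4ab\,s_0^2$. Hence $g(a+b)\ge g(a)+g(b)-11Mab\,s_0^2$. Every $h\ge2$ is such a sum $a+b$, and $\binom{a+b}{2}=\binom a2+\binom b2+ab$. Induction on $h$ gives

$$g(h)\ge h\,g(1)-11M\tbinom h2s_0^2 .$$

By (2.2), $\|v_n-v_{n+1}\|^2\le M(s_n^2-s_{n+1}^2)$. So, for $n<N$,

$$c(n,n+1)=s_n^2+\tfrac12\big(s_n^2+s_{n+1}^2-\|v_n-v_{n+1}\|^2\big)\ge2s_N^2-\tfrac M2(s_n^2-s_{n+1}^2).$$

Thus $g(1)\ge2Ns_N^2-\frac M2s_0^2$, and

$$g(h)\ge2hNs_N^2-\tfrac{11}{2}Mh^2s_0^2\qquad(h\ge1).\tag{2.11}$$

*Step 2: proof of (2.7).* Put $\Psi_j=\sum_{n<N}\|x_{n+j}-x_n\|^2$. With $w=x_{n+j}-x_n$, inequality (2.4) gives

$$c(n,n+j)=2\langle v_{n+j},w\rangle+\langle v_n-v_{n+j},w\rangle\le\|w+v_{n+j}\|^2-\|w\|^2+MD_T(x_n,x_{n+j}).$$

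By (2.9), $g(j)\le\Psi_{j+1}-\Psi_j+Mj^2s_0^2$. Combine this with (2.11) and sum over $1\le j<h$:

$$h(h-1)Ns_N^2\le\Psi_h-\Psi_1+\tfrac{13}{6}Mh^3s_0^2 .$$

Now $\Psi_1\ge Ns_N^2$, $\Psi_h\le N\|x_h-x_0\|^2$ and $h^2-h+1\ge\frac34h^2$. This proves (2.7).

*Step 3: proof of (2.8).* Put $\delta_n=D_T(x_n,p)$ and $q_n=\langle v_n,p-x_n\rangle$. By (2.4), $0\le q_n\le M\delta_n$. Since $Tp=p$,

$$c(i,j)=\Gamma_T(x_i,x_j,p)+q_i-q_j\le M\big(D_T(x_i,x_j)+2\delta_i+\delta_j\big).$$

It follows that

$$g(h)\le Mh^2s_0^2+3M\sum_{n<N+h}\delta_n=Mh^2s_0^2+3M\big(\|x_0-p\|^2-\|x_{N+h}-p\|^2\big).$$

Together with (2.11), this proves (2.8). $\square$

The last lemma is a discrete form of a theorem of Daniilidis, Deville and Durand-Cartagena on $\lambda$-curves [14, Theorem 3.5]. Their statement concerns continuous curves, so we adapt their proof.

**Lemma 2.8.** *For each $d\geq1$ there is a constant $c_d$ with the following property. If $y_0,\dots,y_q\in\mathbb R^d$ satisfy*

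$$\|y_j-y_l\|\le\|y_i-y_l\|+\frac1{2d}\|y_i-y_j\|\qquad(i<j<l),\tag{2.12}$$

*then $\sum_{i<q}\|y_{i+1}-y_i\|\le c_d\operatorname{diam}\{y_0,\dots,y_q\}$.*

*Proof.* Put $\lambda=1/(2d)$ and $\eta=(8(d+1))^{-1/2}$. Let $\mathcal N$ be a finite $\eta$-net of the unit sphere.

Fix $i<q$ with $y_{i+1}\ne y_i$, and put $a_j=\|y_j-y_i\|$ for $j>i$. For $i<j<l$, (2.12) gives $a_j\le2a_l+\lambda a_j$. Hence $a_l\ge a_{i+1}/4>0$ for all $l>i$. The unit vectors $u_j=(y_j-y_i)/a_j$ satisfy

$$2a_ja_l\langle u_j,u_l\rangle\ge a_j^2+a_l^2-(a_l+\lambda a_j)^2\ge-2\lambda a_ja_l\qquad(i<j<l).$$

Let $w$ be the point of least norm in their convex hull. By Carathéodory's theorem, $w=\sum t_ju_j$ is a convex combination with at most $d+1$ terms. Therefore

$$\|w\|^2\ge(1+\lambda)\sum t_j^2-\lambda\ge\frac{1+\lambda}{d+1}-\lambda=4\eta^2 .$$

By minimality, $\langle w/\|w\|,u_j\rangle\ge\|w\|\ge2\eta$ for all $j>i$. Choose $e_i\in\mathcal N$ within distance $\eta$ of $w/\|w\|$. Then

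$$\langle e_i,y_j-y_i\rangle\ge\eta a_j\ge\tfrac\eta4\|y_{i+1}-y_i\|\qquad(j>i).$$

For $e\in\mathcal N$, let $i_1<\dots<i_k$ be the indices with $e_i=e$, and put $i_{k+1}=q$. Apply the last inequality to each pair of consecutive indices in this list and add:

$$\tfrac\eta4\sum_{b=1}^k\|y_{i_b+1}-y_{i_b}\|\le\langle e,y_q-y_{i_1}\rangle\le\operatorname{diam}\{y_0,\dots,y_q\}.$$

So $c_d=4|\mathcal N|/\eta$ has the required property. $\square$

## 3. Main results

We begin with estimates that do not depend on the dimension. They are discrete counterparts of the regularizing effect of subgradient flows [9].

**Theorem 3.1.** *Let $H$ be a real Hilbert space, $T\in\mathcal R(M)$ and $x_{n+1}=Tx_n$. Put $K=\lceil32M\rceil$, $\Lambda=1040K^2$ and $r(h)=\max_{j\le h}\|x_j-x_0\|$.*

(i) *For all integers $h\ge1$ and $n\ge Kh$,*
$$\|x_{n+1}-x_n\|\le\frac{8\,r(h)}{h}.$$

(ii) *For all $n\ge1$,*
$$r(n)\le65K\|x_n-x_0\|\qquad\text{and}\qquad n\|x_n-x_{n-1}\|\le\Lambda\|x_n-x_0\|.$$

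(iii) *If $Fix(T)\ne\emptyset$ and $R=\operatorname{dist}(x_0,Fix(T))$, then*
$$\sum_{n=0}^\infty(n+1)\|x_{n+1}-x_n\|^2\le(48MR)^2 .$$
*In particular, $\|x_{n+1}-x_n\|\le68MR/(n+1)$ for all $n\geq0$, and $n\|x_{n+1}-x_n\|\to0$.*

*Proof.* Put $s_n=\|x_{n+1}-x_n\|$ and $n_k=2^kK$. We repeatedly use the inequality $\|x_{i+j}-x_i\|\le\|x_j-x_0\|$.

(i) Apply (2.7) to the orbit starting at $x_{n_k}$, with $N=n_k$ and $h=2^k$. For $a_k=4^ks_{n_k}^2$ this gives

$$a_{k+1}\le\tfrac12a_k+8\,r(2^k)^2 .$$

Since $a_0\le r(1)^2$, induction yields $a_k\le16\,r(2^k)^2$. Given $h$, choose $k$ with $2^k\le h<2^{k+1}$. For $n\ge Kh$ we obtain

$$s_n\le s_{n_k}\le\frac{4\,r(2^k)}{2^k}\le\frac{8\,r(h)}h .$$

(ii) Put $e=\|x_n-x_0\|$. Then $\|x_{j+qn}-x_j\|\le qe$ for all integers $j,q\ge0$, and so $r(16n)\le r(n)+16e$. Let $t=16Kn$. By (i) with $h=16n$,

$$ns_t\le\tfrac12r(n)+8e .$$

For $j\le n$ it follows that

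$$\|x_j-x_0\|\le\|x_{t+j}-x_t\|+32Ke\le\tfrac12r(n)+(32K+8)e .$$

Taking the maximum over $j$, we get $r(n)\le(64K+16)e\le65Ke$.

It remains to show that $ns_{n-1}\le16K\,r(n)$. For $n\le K$ this follows from $s_{n-1}\le s_0\le r(n)$. For $n>K$, put $h=\lfloor(n-1)/K\rfloor$. Then $1\le h\le n\le2Kh$, and (i) gives $s_{n-1}\le8r(h)/h\le16K\,r(n)/n$.

(iii) Let $p=P_{Fix(T)}x_0$. By (2.2), $s_n^2\le MD_T(x_n,p)$, so $\sum_ns_n^2\le MR^2$. Put

$$b_k=n_k^2s_{n_k}^2,\qquad E_k=\|x_{n_k}-p\|^2-\|x_{n_{k+2}}-p\|^2 .$$

Then $b_0\le KMR^2$ and $\sum_kE_k\le2R^2$. Apply (2.8) to the orbit starting at $x_{n_k}$, with $N=n_k$ and $h=2^k$. As $2n_k+2^k\le n_{k+2}$, we find

$$b_{k+1}\le\tfrac12b_k+8MKE_k .$$

Hence $\sum_kb_k\le2b_0+32MKR^2\le34MKR^2$. Since $\{s_n\}$ is nonincreasing and $K\le33M$,

$$\sum_{n=0}^\infty(n+1)s_n^2\le K\sum_{n<K}s_n^2+2\sum_kb_k\le69MKR^2\le(48MR)^2 .$$

The first $n+1$ terms of this series add up to at least $(n+1)^2s_n^2/2$, which gives the constant $68$. The terms with indices between $n/2$ and $n$ add up to at least $n^2s_n^2/4$, which gives $ns_n\to0$. $\square$

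In finite dimensions, the length of any piece of an orbit is comparable to the distance between its endpoints.

**Theorem 3.2.** *For all $M\ge1$ and $d\ge1$ there is a constant $L(M,d)$ such that every orbit $x_{n+1}=Tx_n$ of a mapping $T\in\mathcal R(M)$ on $\mathbb R^d$ satisfies*

$$\sum_{j=0}^{n-1}\|x_{j+1}-x_j\|\le L(M,d)\,\|x_n-x_0\|\qquad(n\ge1).$$

*If $Fix(T)\ne\emptyset$, then*

$$\sum_{j=0}^\infty\|x_{j+1}-x_j\|\le2L(M,d)\operatorname{dist}(x_0,Fix(T)).$$

*Proof.* Keep the notation of Theorem 3.1 and its proof. Fix $n$ and put $\theta=1/(2d\Lambda)$. We sample the orbit whenever its speed has dropped by the factor $\theta$. Let $t_0=0$. If $t_k<n$, let $t_{k+1}$ be the least $t$ with $t_k<t<n$ and $s_t\le\theta s_{t_k}$, or let $t_{k+1}=n$ if there is no such $t$. This produces $0=t_0<\dots<t_q=n$. Put $y_k=x_{t_k}$.

Theorem 3.1(ii), applied to the orbit starting at $y_i$, gives

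$$(t_j-t_i)\,s_{t_j-1}\le\Lambda\|y_j-y_i\|\qquad(0\le i<j\le q).\tag{3.1}$$

By construction, $s_{t_{k+1}-1}\ge\theta s_{t_k}$. Therefore

$$\sum_{t_k\le t<t_{k+1}}s_t\le(t_{k+1}-t_k)s_{t_k}\le\frac\Lambda\theta\|y_{k+1}-y_k\|.\tag{3.2}$$

Let $i<j<l\le q-1$ and $h=t_j-t_i$. Then $y_j=T^hy_i$ and $s_{t_l}\le\theta s_{t_{l-1}}\le\theta s_{t_j-1}$. By nonexpansiveness and (3.1),

$$\begin{aligned}
\|y_j-y_l\|&\le\|T^hy_i-T^hy_l\|+\|T^hy_l-y_l\|\\
&\le\|y_i-y_l\|+h\,s_{t_l}\\
&\le\|y_i-y_l\|+\theta\Lambda\|y_i-y_j\|.
\end{aligned}$$

So $y_0,\dots,y_{q-1}$ satisfy (2.12). The set $\{x_0,\dots,x_n\}$ has diameter $r(n)$. Lemma 2.8, together with $\|y_q-y_{q-1}\|\le r(n)$, gives

$$\sum_{k<q}\|y_{k+1}-y_k\|\le(c_d+1)\,r(n)\le65K(c_d+1)\|x_n-x_0\|.$$

In view of (3.2), we may take $L(M,d)=130\,dK\Lambda^2(c_d+1)$. Finally, $\|x_n-x_0\|\le2\|x_0-p\|$ for every $p\in Fix(T)$, which proves the second assertion. $\square$

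We return to the split equality problem. Write $\xi_n=(x_n,y_n)$, and let $W$ be the mapping of $H_1\times H_2$ for which (1.2) reads $\xi_{n+1}=W\xi_n$.

**Theorem 3.3.** *Let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators between real Hilbert spaces. For $i=1,\dots,m$, let $T_i:H_1\to H_1$ and $S_i:H_2\to H_2$ be nonexpansive, let $F_i:H_1\to H_1$ be $\kappa_i$-ism, and let $G_i:H_2\to H_2$ be $\iota_i$-ism. Assume that, for some $\tau\ge1$ and $\epsilon\in(0,1)$:*

(i) *the mappings $F_i$, $G_i$, $I-T_i$ and $I-S_i$ are $\tau$-sectorial;*

(ii) *$\alpha_0,\dots,\alpha_m$ are positive, their sum is $1$, and $\alpha_0\ge\epsilon$;*

(iii) *$\gamma>0$, $\gamma\|AA^*+BB^*\|\le2(1-\epsilon)$, $0<\mu_i\le2\kappa_i(1-\epsilon)$ and $0<\rho_i\le2\iota_i(1-\epsilon)$.*

*Then $W\in\mathcal R(M)$ with $M=(m+2)\tau/\epsilon$. Suppose that $Fix(W)\ne\emptyset$, and put $R=\operatorname{dist}(\xi_0,Fix(W))$. Then*

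$$\|\xi_{n+1}-\xi_n\|\le\frac{68MR}{n+1},\qquad n\|\xi_{n+1}-\xi_n\|\to0 .$$

*If $d=\dim H_1+\dim H_2$ is finite, then also $\sum_n\|\xi_{n+1}-\xi_n\|\le2L(M,d)R$.*

*If $\Omega\neq\emptyset$, then $Fix(W)=\Omega$, the sequence $\{\xi_n\}$ converges weakly to a point of $\Omega$, and*

$$\|Ax_n-By_n\|^2\le\frac{68MR^2}{\gamma\epsilon(n+1)}.$$

*Proof.* Put $\mathcal A(x,y)=Ax-By$, so that $\|\mathcal A\|^2=\|AA^*+BB^*\|$. Then $(z_n,w_n)=W_0\xi_n$, where $W_0=I-\gamma\mathcal A^*\mathcal A$. The operator $\mathcal A^*\mathcal A$ is the gradient of the convex function $\frac12\|\mathcal A\,\cdot\|^2$. By Lemmas 2.3(i) and 2.5, $W_0\in\mathcal R(\tau/\epsilon)$.

Next,

$$\alpha_0I+\sum_{i=1}^m\alpha_iT_i=\sum_{i=1}^m\frac{\alpha_i}{1-\alpha_0}\big(I-(1-\alpha_0)(I-T_i)\big),$$

and each $I-T_i$ is $\frac12$-ism. By Lemmas 2.5 and 2.6(ii), this mapping belongs to $\mathcal R(\tau/\epsilon)$. So do its counterpart on $H_2$ and the forward steps $I-\mu_iF_i$ and $I-\rho_iG_i$. By Lemma 2.6(iii), $W$ is a composition of $m+2$ members of $\mathcal R(\tau/\epsilon)$. Hence $W\in\mathcal R(M)$, and Theorems 3.1 and 3.2 apply.

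Let $\Omega\neq\emptyset$. Lemma 2.3(ii) and (iii) give $Fix(W)=\Omega$ and the weak convergence. For $p=P_\Omega\xi_0$, relations (2.5) and (2.6) yield

$$2\gamma\epsilon\|\mathcal A\xi_n\|^2\le D_{W_0}(\xi_n,p)\le D_W(\xi_n,p)\le2R\|\xi_{n+1}-\xi_n\|,$$

which proves the last estimate. $\square$

The sector condition is forced by the rate, already in the simplest instance of (1.2). The reason is that the coupling $Ax=By$ can change the metric in which a forward step acts.

**Theorem 3.4.** *Let $F:H_1\to H_1$ be $\kappa$-ism and let $0<\mu<2\kappa$. For $c\in H_1$ put $F_c(x)=F(c+x)-F(c)$, and consider*

$$\begin{cases}
x_{n+1}=(I-\mu F_c)\big(x_n-A^*(Ax_n-By_n)\big),\\
y_{n+1}=y_n+B^*(Ax_n-By_n),
\end{cases}\tag{3.3}$$

*for which $(0,0)$ is a solution. The following are equivalent:*

(a) *$F$ is sectorial;*

(b) *there is a constant $C$ such that $n\|\xi_{n+1}-\xi_n\|\le C\|\xi_0\|$ for all $c$, all $H_2,H_3,A,B$ with $\|AA^*+BB^*\|\le1$, all $\xi_0$ and all $n$.*

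*Proof.* Assume (a). Every $F_c$ is ism and sectorial with the same constants as $F$. By Lemmas 2.5 and 2.6, the mapping in (3.3) belongs to $\mathcal R(M)$, with $M$ independent of $c,A,B$. Theorem 3.1(iii) gives (b).

Assume (b), and fix $p_1,p_2,p_3\in H_1$. Put

$$\Gamma=\Gamma_F(p_1,p_2,p_3),\qquad Q=Q_F(p_1,p_2,p_3),\qquad c=\tfrac13(p_1+p_2+p_3).$$

Let $e_1,e_2,e_3\in\mathbb R^2$ be the cube roots of unity in counterclockwise order. Let $E:\mathbb R^2\to H_1$ be the linear mapping with $Ee_j=p_j-c$. The mapping $\widetilde F=E^*F_cE$ is monotone and vanishes at $0$. At $(e_1,e_2,e_3)$ it satisfies $\Gamma_{\widetilde F}=\Gamma$ and $Q_{\widetilde F}=Q$.

*Step 1: $\widetilde F$ is close to a skew mapping.* Let $J$ be the rotation through $\pi/2$. Then $\Gamma_J(e_1,e_2,e_3)=3\sqrt3$. Put $\omega=\Gamma/(3\sqrt3)$ and $Z=\widetilde F-\omega J$. The mapping $Z$ is monotone. We claim that

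$$\|Zu\|\le4Q\qquad\text{whenever }\|u\|\le\tfrac14.\tag{3.4}$$

Write $Ze_j=b+\Sigma e_j$ for $j=1,2,3$, with $b\in\mathbb R^2$ and a $2\times2$ matrix $\Sigma$. Since $\Gamma_Z(e_1,e_2,e_3)=0$, the matrix $\Sigma$ is symmetric. Let $f_1,f_2,f_3$ be unit vectors along the sides of the triangle $e_1e_2e_3$. The numbers $\langle\Sigma f_j,f_j\rangle$ are nonnegative and have sum $Q/3$. Comparing quadratic forms at $f_1,f_2,f_3$ shows that

$$\Sigma=\sum_{j=1}^3\langle\Sigma f_j,f_j\rangle\big(\tfrac43f_jf_j^{\mathsf T}-\tfrac13I\big).$$

Hence $\|\Sigma\|\le Q/3$. For $\|u\|\le1/4$, monotonicity gives

$$\langle Zu-b,e_j-u\rangle\le\langle\Sigma e_j,e_j-u\rangle\le\tfrac5{12}Q\qquad(j=1,2,3).$$

The triangle contains the disc of radius $1/4$ about $u$, so $\|Zu-b\|\le\frac53Q$. Since $Z0=0$, (3.4) follows.

*Step 2: choice of the coupling.* Let $s>\|E\|$, $H_2=\mathbb R^2$ and $H_3=H_1\times H_2$. Define

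$$Uu=\big(Eu,\ (s^2I-E^*E)^{1/2}u\big)\qquad(u\in\mathbb R^2).$$

Then $U^*U=s^2I$, and $P=s^{-2}UU^*$ is the orthogonal projection onto the range of $U$. Define $A$ and $B$ by $Ax-By=(I-P)(x,y)$. Then $\|AA^*+BB^*\|\le1$, and the coupling step in (3.3) is $P$.

Start at $\xi_0=Uu_0$ with $\|u_0\|=1/4$, and write $P\xi_n=Uu_n$. From (3.3),

$$u_{n+1}=u_n-\mu s^{-2}\widetilde Fu_n .$$

Since $\|\xi_n\|\le\|\xi_0\|$, we have $\|u_n\|\le1/4$. As $Ju_n\perp u_n$, (3.4) gives $\|u_{n+1}\|\ge\|u_n\|-4\mu s^{-2}Q$. Put $t=n\mu s^{-2}$. By (3.4) and (b),

$$t\Big(|\omega|\big(\tfrac14-4tQ\big)-4Q\Big)\le t\|\widetilde Fu_n\|=n\|u_{n+1}-u_n\|\le\frac ns\|\xi_{n+1}-\xi_n\|\le\frac C4 .$$

Every $t>0$ arises from a suitable choice of large $n$ and $s$. If $Q=0$, letting $t\to\infty$ gives $\omega=0$. If $Q>0$, the choice $t=1/(32Q)$ gives $|\omega|\le(64C+32)Q$. In both cases $|\Gamma|\le3\sqrt3\,(64C+32)\,Q$, which proves (a). $\square$

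## 4. Corollaries

The first application is the incremental gradient method with a constant step.

**Theorem 4.1.** *Let $f_1,\dots,f_m$ be convex functions on $H$ with $\ell$-Lipschitz gradients. Let $0<\mu\le1/\ell$ and*

$$T=(I-\mu\nabla f_m)\circ\dots\circ(I-\mu\nabla f_1),\qquad x_{n+1}=Tx_n .$$

*Suppose that $Fix(T)\ne\emptyset$, and put $R=\operatorname{dist}(x_0,Fix(T))$. Then:*

(i) *$\|x_{n+1}-x_n\|\le68mR/(n+1)$ and $n\|x_{n+1}-x_n\|\to0$;*

(ii) *if $H=\mathbb R^d$, then $\sum_n\|x_{n+1}-x_n\|\le2L(m,d)R$;*

(iii) *if the $f_i$ have a common minimizer, then*
$$\max_i\big(f_i(x_n)-\min f_i\big)\le\frac{136\,m^2R^2}{\mu(n+1)}.$$

*Proof.* By Lemmas 2.5 and 2.6, $T\in\mathcal R(m)$. So (i) and (ii) follow from Theorems 3.1 and 3.2.

For (iii), assume that $\min f_i=0$. By Lemma 2.3(ii), $p=P_{Fix(T)}x_0$ is a common minimizer. Put

$$u_0=x_n,\qquad u_i=u_{i-1}-\mu\nabla f_i(u_{i-1}),\qquad d_i=\|u_{i-1}-p\|^2-\|u_i-p\|^2 .$$

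Lemma 2.5 with $\epsilon=1/2$, together with convexity, gives $\|u_i-u_{i-1}\|^2\le d_i$ and $\mu f_i(u_{i-1})\le d_i$. Since $\mu\nabla f_i$ is $1$-Lipschitz,

$$\mu f_i(x_n)\le d_i+\sqrt{d_i}\,\|x_n-u_{i-1}\|+\tfrac12\|x_n-u_{i-1}\|^2\le\Big(\sum_{j\le i}\sqrt{d_j}\Big)^2\le m\sum_{j=1}^md_j .$$

Finally, $\sum_jd_j=D_T(x_n,p)\le2R\|x_{n+1}-x_n\|$, and (i) applies. $\square$

For cyclic projections we obtain the following.

**Theorem 4.2.** *Let $C_1,\dots,C_m$ be nonempty closed convex subsets of $H$. Let $T=P_{C_m}\cdots P_{C_1}$ and $x_{n+1}=Tx_n$.*

(i) *If $Fix(T)\ne\emptyset$ and $R=\operatorname{dist}(x_0,Fix(T))$, then*
$$\|x_{n+1}-x_n\|\le\frac{68mR}{n+1},\qquad n\|x_{n+1}-x_n\|\to0 .$$
*If moreover $H=\mathbb R^d$, then $\sum_n\|x_{n+1}-x_n\|\le2L(m,d)R$.*

(ii) *If $\bigcap_iC_i\ne\emptyset$, then $\max_i\operatorname{dist}(x_n,C_i)\le17mR/\sqrt{n+1}$.*

(iii) *Put $\Phi=\sum_i\operatorname{dist}(x_0,C_i)^2$. Whether or not $T$ has a fixed point,*
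$$\|x_{n+1}-x_n\|\le64\sqrt{m\Phi/n}\qquad(n\ge1).$$

*Proof.* Parts (i) and (ii) follow from Theorem 4.1 with $f_i=\frac12\operatorname{dist}(\cdot,C_i)^2$ and $\mu=\ell=1$.

For (iii), let $C$ be one of the sets, let $x\in H$, and put $u=x-P_Cx$. Since $\langle u,P_Cx-P_Cx_0\rangle\ge0$,

$$\|x-x_0\|^2\ge\|P_Cx-x_0\|^2+\|u\|^2-2\|u\|\operatorname{dist}(x_0,C)\ge\|P_Cx-x_0\|^2-\operatorname{dist}(x_0,C)^2 .$$

Hence $\|x_h-x_0\|^2\le h\Phi$ for all $h$. If $n\ge32m$, apply Theorem 3.1(i) with $K=32m$ and $h=\lfloor n/(32m)\rfloor\ge n/(64m)$. This gives

$$\|x_{n+1}-x_n\|^2\le64\Phi/h\le64^2m\Phi/n.$$

If $n<32m$, then $\|x_{n+1}-x_n\|^2\le\|x_1-x_0\|^2\le\Phi\le32m\Phi/n$. $\square$

The lengths above are those of the sequence of completed sweeps. The path through all intermediate projections is a different object, and its length is infinite whenever the limit cycle is not a single point.

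Strong convergence can be recovered while keeping a residual of order $o(1/n)$. We use anchor weights of order $1/(n\ln n)$, as in the experiment of [17], and hold them constant on dyadic blocks.

**Theorem 4.3.** *Let $W\in\mathcal R(M)$ have a fixed point; for instance, let $W$ be the mapping of Theorem 3.3 with $\Omega\ne\emptyset$. Given $u$ and $\xi_1$, define*

$$\xi_{n+1}=\beta_nu+(1-\beta_n)W\xi_n,\qquad\beta_n=\frac1{(k+2)2^k}\quad\text{for }2^k\le n<2^{k+1}.$$

*Then $\xi_n\to P_{Fix(W)}u$ strongly, and $n\|\xi_n-W\xi_n\|\to0$.*

*Proof.* Strong convergence follows from Lemma 2.4. Put $W_k=\beta_{2^k}u+(1-\beta_{2^k})W$. By Lemma 2.6(ii), $W_k\in\mathcal R(M)$. Since $\{\xi_n\}$ is bounded,

$$\sup_n\|W_k\xi_n-W\xi_n\|=o(2^{-k}).\tag{4.1}$$

Let $N=2^{k+1}$. Theorem 3.1(ii), applied to $W_k$ on its block, gives

$$\|\xi_N-W_k\xi_N\|\le\|\xi_N-\xi_{N-1}\|\le\Lambda2^{-k}\|\xi_N-\xi_{N/2}\|=o(2^{-k}).$$

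By (4.1), $\|\xi_N-W_{k+1}\xi_N\|=o(2^{-k})$. The quantity $\|\xi_n-W_{k+1}\xi_n\|$ is nonincreasing for $N\le n<2N$. One more use of (4.1) completes the proof. $\square$

## 5. Examples

The first example shows that the rates in Theorem 4.2(i) and (iii) are sharp. It is linear, and related configurations of subspaces are studied in [25].

**Example 5.1.** Identify $\mathbb R^4$ with $\mathbb C^2$. Let $m\ge2$, $\zeta=e^{2\pi\mathrm i/m}$ and $s\in(0,1)$. Put

$$a_j=(\sqrt{1-s},\ \zeta^j\sqrt s),\qquad C_j=\mathbb Ca_j,\qquad x_0=a_0=a_m .$$

The planes $C_1,\dots,C_m$ meet only at $0$, so $R=1$. Since $P_{C_j}a_{j-1}=(1-s+s\bar\zeta)a_j$, the iteration (1.3) gives

$$x_n=\lambda^nx_0,\qquad\lambda=\big(1-s(1-\bar\zeta)\big)^m .$$

Also $\Phi=\sum_j(1-|1-s+s\zeta^j|^2)=2ms(1-s)$.

For large $n$, choose $s=1/(2mn\sin^2(\pi/m))$. We have $|1-\zeta|=2\sin(\pi/m)$ and $\operatorname{Re}(1-\zeta)=2\sin^2(\pi/m)$. Hence, as $n\to\infty$,

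$$n\|x_{n+1}-x_n\|\to\frac1{e\sin(\pi/m)}\ge\frac m{e\pi},\qquad\frac{\|x_{n+1}-x_n\|}{\sqrt{\Phi/n}}\to\frac1e .$$

So the best constant that can replace $68m$ in Theorem 4.2(i) lies between $m/(e\pi)$ and $68m$. The exponent of $n$ in Theorem 4.2(iii) cannot be improved either. The total length $|1-\lambda|/(1-|\lambda|)$ tends to $1/\sin(\pi/m)$, so the length bound must also grow with $m$. Table 1 lists some values.

Table 1. Limiting values in Example 5.1

| $m$ | limit of $n\Vert x_{n+1}-x_n\Vert$ | limit of the total length |
|---|---|---|
| 2 | 0.3679 | 1.0000 |
| 3 | 0.4248 | 1.1547 |
| 4 | 0.5203 | 1.4142 |
| 6 | 0.7358 | 2.0000 |
| 12 | 1.4214 | 3.8637 |

Without the sector condition, both conclusions can fail for a single forward step in the plane.

**Example 5.2.** Identify $\mathbb R^2$ with $\mathbb C$. For $a>0$, let $g_a(r)=0$ if $r\le a$, and

$$g_a(r)=\frac{\varrho(a+\mathrm i\varrho)}{r^2},\qquad\varrho=\sqrt{r^2-a^2},\qquad\text{if }r>a .$$

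Then $|g_a|\le1$. If $w=g_a(|z|)z$, then $z\in-\mathrm iw+a\,\partial|\cdot|(w)$. The right side is a monotone operator of $w$, so the continuous mapping $z\mapsto g_a(|z|)z$ is monotone.

Put $r_k=4^{-3^k}$ for $k\geq0$, and

$$g=\sum_{k\ge1}r_k\,g_{r_k},\qquad Nz=g(|z|)z,\qquad F=I-(I+N)^{-1}.$$

The mapping $N$ is continuous and monotone, and $0$ is its only zero. By Lemma 2.3(iv), $F$ is $1$-ism. Let $z_0=1$ and $z_{n+1}=(I-F)z_n$. Then $z_n\to0$ and

$$z_n=\big(1+g(|z_{n+1}|)\big)z_{n+1}.$$

Since $\operatorname{Re}g\ge0$ and $|g|\le1$, we have $|z_{n+1}|\le|z_n|\le2|z_{n+1}|$.

Fix $k\ge1$, and put $a=r_{k-1}$ and $\omega=\sum_{j\ge k}r_j\le2a^3$. For $r\in[a/4,a]$, the terms of $g(r)$ with $j<k$ vanish. For $j\ge k$ we have $\operatorname{Im}g_{r_j}(r)\ge1/2$ and $\operatorname{Re}g_{r_j}(r)\le4a^2$. Consequently, on $[a/4,a]$,

$$\frac\omega2\le|g|\le\omega,\qquad|1+g|-1\le\operatorname{Re}g+\tfrac12|g|^2\le9a^2|g| .$$

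Every step with $|z_{n+1}|\in[a/4,a]$ therefore satisfies

$$|z_n|-|z_{n+1}|\le9a^2|z_{n+1}-z_n|,\qquad\frac{a\omega}8\le|z_{n+1}-z_n|\le a\omega .$$

Together these steps reduce the modulus from above $a$ to below $a/2$. Their total length is thus at least $1/(18a)$, and the last of them satisfies $(n+1)|z_{n+1}-z_n|\ge1/(144a)$. Letting $k\to\infty$, we obtain

$$\sum_n|z_{n+1}-z_n|=\infty,\qquad\limsup_{n\to\infty}\,n|z_{n+1}-z_n|=\infty .$$

**Remark 5.3.** Finite dimension is needed for finite length. Hundal [19] constructed two intersecting closed convex sets in $\ell^2$ for which alternating projections do not converge in norm. That orbit has infinite length. It also shows that $o(1/n)$ in Theorem 4.2(i) cannot be replaced by $O(n^{-1-\delta})$ for any $\delta>0$, even with a constant depending on the orbit.
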